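# Regularization by Adversarial Training Alone: Optimal Rates and a Criterion for Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training replaces the loss at each training point by its worst value over a set of perturbations. It is often credited with a regularizing effect. This paper determines when that effect suffices for learning with no limit on the capacity of the model.

The governing quantity is the *independence number* $\alpha$ of the attack, the largest number of inputs none of which can be perturbed into another. For every model class and any number of labels, the expected clean error of adversarial training exceeds the best adversarial risk $L$ in the class by $O(\sqrt{L\alpha/n}+\alpha/n)$. This is the exact worst-case order for every attack with $\alpha\ge3$, symmetric or not. Earlier capacity-free bounds count the cells of a partition, which can be infinite when $\alpha$ is a constant.

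For balls of vanishing radius in any separable metric space, we also give a necessary and sufficient condition for Bayes consistency. It does not involve the label noise, and a radius computed from the unlabeled inputs gives consistency for every distribution.

## 1 Introduction

Adversarial training (Goodfellow et al., 2015; Madry et al., 2018) fits a classifier to the worst perturbations of its training inputs. Let $U(x)$ be the set of inputs into which $x$ may be perturbed. Given independent observations $(X_i,Y_i)_{i=1}^n$ and a model class $\mathcal F$, the method returns a minimizer $\hat f\in\mathcal F$ of

$$
\hat R_U(f)=\frac1n\sum_{i=1}^n\ \sup_{x\in U(X_i)}1\{f(x)\ne Y_i\}.\tag{1}
$$

This is the training error plus a penalty, namely the fraction of correctly classified points that can be attacked. If $\mathcal F$ can fit arbitrary labels, this penalty is the only term in (1) that opposes overfitting.

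Several lines of work study its strength. Xu et al. (2009) derived the consistency of support vector machines from robustness. Xu and Mannor (2012) bounded the generalization gap of any robust algorithm through a partition of the sample space, and Kawaguchi et al. (2022) made that bound data-dependent. Bungert et al. (2023) identified the penalty as a nonlocal perimeter on a general metric space. In Euclidean space, Morris and Murray (2024) studied the small-budget limit of the population problem. Morris et al. (2026) bounded the distance between empirical minimizers and the Bayes classifier, under assumptions on the densities and the decision boundary.

To our knowledge, two basic questions have remained open:

1. For a given attack, how many samples does adversarial training need if nothing is assumed about $\mathcal F$?
2. For a given input distribution, exactly which sequences of vanishing budgets make it Bayes consistent?

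We answer both. The main tool is an exponential inequality for randomly colored directed graphs, which requires no partition and loses no logarithmic factor.

Section 2.2 proves a generalization bound for all bounded losses (Theorem 1), a convergence rate for adversarial training (Theorem 2), and matching lower bounds (Theorem 3). Section 2.3 characterizes consistency (Theorem 4), and Section 2.4 compares these results with earlier ones. Section 3 works out examples, and Section 4 discusses limitations.

## 2 Adversarial Training without Capacity Control

### 2.1 Model Set-up

Let $\mathcal X$ be a separable metric space, and let $\mathcal Y$ be a finite or countable label set containing $1$ and $2$. The observations are i.i.d. copies of $(X,Y)$, and $\mu$ is the law of $X$.

An *attack* assigns to each $x$ a set $U(x)\ni x$ such that $\{(x,x'):x'\in U(x)\}$ is Borel. No symmetry is assumed. Classifiers are Borel, and training rules are jointly Borel in the sample and the test input. For general attacks we take $\mathcal X$ complete, so that the events below are universally measurable. For the open balls $U(x)=B(x,\delta)$, completeness is not needed, and we write $\delta$ in place of the subscript $U$.

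A classifier $f$ is *robust at* $(x,y)$ if $f=y$ on all of $U(x)$. Its clean and adversarial risks are

$$
R(f)=P\{f(X)\ne Y\},\qquad R_U(f)=P\{f\text{ is not robust at }(X,Y)\}.
$$

The Bayes risk is $R^*=\inf_fR(f)$.

Points $x_1,\dots,x_k$ are *independent* if $x_j\notin U(x_i)$ whenever $i\ne j$. Let $\alpha$ be the supremum of such $k$. Let $\hat\alpha$ be the size of the largest independent subfamily of $X_1,\dots,X_n$, and set

$$
\bar\alpha_n=E\hat\alpha\le\min(\alpha,n).
$$

None of these quantities depends on the labels or on $\mathcal F$. The letters $c,C$ denote positive absolute constants.

### 2.2 Finite-Sample Theory

Consider a finite directed graph on $V$ with a loop at every vertex. For $A\subseteq V$, let $N(A)\supseteq A$ be its set of out-neighbors. Let $\operatorname{ind}(A)$ be the size of the largest subset of $A$ that spans only loops. Color the vertices red or blue by independent fair coins, and let $r(A)$ and $b(A)$ count the two colors in $A$.

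**Lemma 1.** Fix an integer $a\ge1$. For $\lambda>0$, let

$$
D_\lambda=\max\{(1-\lambda)|A|-b(N(A)):\ A\text{ is all red},\ \operatorname{ind}(A)\le a\}.
$$

1. If $\operatorname{ind}(V)\le a$, then $\log Ee^{\lambda D_\lambda/2}\le34a$.
2. In general, $\log Ee^{\lambda D_\lambda/2}\le78a+32\lambda^2|V|$.

*Proof.* Let $D_\lambda(W)$ be the same quantity for the subgraph induced on $W\subseteq V$, and put

$$
M(\lambda)=\max_{W\subseteq V}Ee^{\lambda D_\lambda(W)/2}.
$$

This is finite, and it equals $1$ for $\lambda\ge1$. Fix $\lambda<1$ and $W$. Write $N_v=N(\{v\})\cap W$ and $d(v)=|N_v|$.

We first record a fact about degrees. Suppose $Q\subseteq W$ has $\operatorname{ind}(Q)\le a$, and list its vertices $v_1,v_2,\dots$ in increasing order of $d$. Then

$$
d(v_i)\ge i/(2a).\tag{2}
$$

Indeed, the undirected graph on $v_1,\dots,v_i$ has average degree at most $2(d(v_i)-1)$. By Turán's theorem it has an independent set of size at least $i/(2d(v_i)-1)$.

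Let $A$ attain $D_\lambda(W)$. We distinguish two cases according to a threshold $u$.

If $|A|\le u$, then $D_\lambda(W)\le\lambda u+D_{2\lambda}(W)$. By Jensen's inequality,

$$
E\big[e^{\lambda D_\lambda(W)/2};\ |A|\le u\big]\le e^{\lambda^2u/2}M(2\lambda)^{1/2}.\tag{3}
$$

If $|A|>u$, we remove a neighborhood. For every $v\in A$, the set $A\setminus N_v$ is admissible in $W\setminus N_v$, so

$$
D_\lambda(W)\le(1-\lambda)r(N_v)-b(N_v)+D_\lambda(W\setminus N_v).\tag{4}
$$

For every $v\in W$, let $\Phi_v$ be the exponential of $\lambda/2$ times the right side of (4). Colors inside and outside $N_v$ are independent, and

$$
\tfrac12\big(e^{\lambda(1-\lambda)/2}+e^{-\lambda/2}\big)=e^{-\lambda^2/4}\cosh(\lambda/2-\lambda^2/4)\le e^{-\lambda^2/8}.
$$

Therefore

$$
E\Phi_v\le e^{-\lambda^2d(v)/8}M(\lambda).\tag{5}
$$

For part 1, take $u=32a/\lambda^2$. When $|A|>u$, averaging over $v\in A$ gives $e^{\lambda D_\lambda(W)/2}\le u^{-1}\sum_{v\in W}\Phi_v$. By (5) and by (2) with $Q=W$, the expectation of this bound is at most

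$$
\frac{M(\lambda)}u\sum_{i\ge1}e^{-\lambda^2i/(16a)}\le\frac{M(\lambda)}2.
$$

Adding (3) and maximizing over $W$ yields

$$
\log M(\lambda)\le\log2+16a+\tfrac12\log M(2\lambda).
$$

Iterate until the argument of $M$ is at least $1$. This gives $\log M(\lambda)\le2\log2+32a\le34a$.

For part 2, put $s(\lambda)=1+\log(1+\lambda^2|V|/a)$ and $u=32as(\lambda)/\lambda^2$. When $|A|>u$, (2) with $Q=A$ shows that at least $u/2$ vertices of $A$ have $d(v)\ge u/(4a)$. Hence

$$
e^{\lambda D_\lambda(W)/2}\le\frac2u\sum_{v\in W:\,d(v)\ge u/(4a)}\Phi_v.
$$

The expectation of the right side is at most $(2|V|/u)e^{-s(\lambda)}M(\lambda)\le M(\lambda)/2$. Thus

$$
\log M(\lambda)\le\log2+16as(\lambda)+\tfrac12\log M(2\lambda).
$$

Since $s(2^j\lambda)\le s(\lambda)+j\log4$, iteration gives

$$
\log M(\lambda)\le2\log2+32as(\lambda)+32a\log4\le78a+32\lambda^2|V|.\qquad\blacksquare
$$

The first theorem applies to any sample space carrying an attack. For classification, take $Z=(X,Y)$ and the attack $U(x)\times\{y\}$.

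**Theorem 1** (Generalization Gap). Let $Z,Z_1,\dots,Z_n$ be i.i.d. in a space with attack $U$, and compute $\hat\alpha$ from $Z_1,\dots,Z_n$. Write $g^U(z)=\sup_{z'\in U(z)}g(z')$. Fix $\lambda\in(0,1]$ and $t>0$. Each of the following holds with probability at least $1-2e^{-t}$, simultaneously for all measurable $g$ with values in $[0,1]$:

$$
(1-\lambda)Eg(Z)\le\frac1n\sum_{i=1}^ng^U(Z_i)+\frac{510(\hat\alpha+t)}{\lambda n},\tag{6}
$$

$$
Eg(Z)\le\frac1n\sum_{i=1}^ng^U(Z_i)+C\sqrt{\frac{\hat\alpha+t}n}.\tag{7}
$$

*Proof.* Draw an independent ghost sample $Z_1',\dots,Z_n'$. For $I\subseteq\{1,\dots,n\}$, let

$$
J(I)=\{i:Z_j'\in U(Z_i)\text{ for some }j\in I\},\qquad T=\max_I\big[(1-\lambda)|I|-|J(I)|\big].
$$

If $I=\{j:g(Z_j')>s\}$, then $g^U(Z_i)>s$ for every $i\in J(I)$. Integrating over $s\in[0,1]$ and averaging over the ghost sample gives, for all $g$,

$$
(1-\lambda)nEg(Z)-\sum_ig^U(Z_i)\le\bar T:=E[T\mid Z_1,\dots,Z_n].\tag{8}
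$$

For each $i$, toss a fair coin to keep either $Z_i'$, colored red, or $Z_i$, colored blue. The kept points $z_1,\dots,z_n$ are i.i.d. and independent of their colors. Draw an arc from $j$ to $i$ when $z_j\in U(z_i)$. Let $a$ be the independence number of this graph, which has the law of $\hat\alpha$.

For $I$ attaining $T$, using the red part of $I$ in Lemma 1 shows that $D_\lambda\ge(1-\lambda)r(I)-b(J(I))$. The average of the right side over the coins is $T/2$. Jensen's inequality and Lemma 1(1), applied conditionally on the kept points, give

$$
Ee^{\lambda\bar T/136}\le Ee^{\lambda D_\lambda/68}\le Ee^{\hat\alpha}.\tag{9}
$$

Deleting one observation lowers $\hat\alpha$ by at most one, and these decrements sum to at most $\hat\alpha$. For such self-bounding functions,

$$
\log Ee^{s\hat\alpha}\le(e^s-1)\bar\alpha_n\qquad\text{for all real }s
$$

(Boucheron et al., 2013, Theorem 6.12). Use $s=1$ in (9), and use $s=-1$ for the lower tail of $\hat\alpha$. By Markov's inequality, with probability at least $1-2e^{-t}$,

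$$
\bar T\le\frac{136}\lambda\big((e-1)\bar\alpha_n+t\big),\qquad(e-1)\bar\alpha_n\le e(\hat\alpha+t).
$$

Together with (8), this proves (6). The deterministic choice $\lambda=\min\{1,\sqrt{(\bar\alpha_n+t)/n}\}$ proves (7). $\blacksquare$

With $K$ labels, the labeled sample can have independence number $K$ times that of its inputs. The next theorem avoids this factor.

**Theorem 2** (Convergence Rate). Let $\mathcal F$ be any nonempty class, let $L=\inf_{f\in\mathcal F}R_U(f)$, and let $\hat f$ minimize (1) over $\mathcal F$. Then

$$
ER(\hat f)\le L+C\left(\sqrt{\frac{L\bar\alpha_n}n}+\frac{\bar\alpha_n}n\right),
$$

where $\bar\alpha_n$ is computed from the unlabeled inputs.

*Proof.* Fix $f_0\in\mathcal F$, put $L_0=R_U(f_0)$, and let $\lambda\in(0,1/2]$. Draw a ghost sample and toss coins as above, obtaining kept points $(x_i,y_i)$. The classifier $\hat f$ is still trained on the full original sample.

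Write $i\to j$ if $x_j\in U(x_i)$ and $y_j=y_i$. Let $a$ be the independence number of the unlabeled kept points, so $Ea=\bar\alpha_n$.

Suppose one classifier is robust at all points of a set $A$. For $i,j\in A$, the relation $x_j\in U(x_i)$ then forces $y_i=y_j$. Hence

$$
\operatorname{ind}(A)\le a.\tag{10}
$$

Let $V_0$ consist of the kept points at which $f_0$ is robust, and let $V_1$ be the rest. This split is independent of the coins. For $\ell=0,1$, let $e_\ell$ count the ghost points in $V_\ell$ misclassified by $\hat f$. Let $s_\ell$ count the training points in $V_\ell$ at which $\hat f$ is not robust.

On $V_0$, reverse the arcs and color the ghost points red. Take $A$ to be the misclassified ghost points. Every blue vertex of $N(A)$ is counted by $s_0$. By (10), Lemma 1(1) applies and gives

$$
E[(1-\lambda)e_0-s_0]\le68\bar\alpha_n/\lambda.\tag{11}
$$

On $V_1$, keep the original arcs and color the training points red. Let $n_1$ and $n_1'$ count its training and ghost points. Take $A$ to be the training points at which $\hat f$ is robust. This set is admissible by (10), and every ghost point in $N(A)$ is classified correctly. Thus

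$$
(1-\lambda)(n_1-s_1)-(n_1'-e_1)\le D_\lambda,
$$

which implies $e_1-s_1\le D_\lambda+n_1'-n_1+\lambda n_1$. Since $En_1=En_1'=nL_0/2$, Lemma 1(2) gives

$$
E[e_1-s_1]\le156\bar\alpha_n/\lambda+64\lambda nL_0+\lambda nL_0/2.\tag{12}
$$

The coins are independent of both samples, so

$$
E(e_0+e_1)=\tfrac n2ER(\hat f),\qquad E(s_0+s_1)=\tfrac n2E\hat R_U(\hat f)\le\tfrac n2L_0.
$$

Add (11) and (12) and take the infimum over $f_0$:

$$
(1-\lambda)ER(\hat f)\le L+129\lambda L+\frac{448\bar\alpha_n}{\lambda n}.
$$

Choose $\lambda=\min\{1/2,\sqrt{\bar\alpha_n/(nL)}\}$, with $\lambda=1/2$ if $L=0$. $\blacksquare$

Call $ER(\hat f)-\inf_{\mathcal F}R_U$ the *excess* of a training rule.

**Theorem 3** (Optimality).

1. Let $U$ be any attack with $3\le\alpha\le\infty$. For every $n$ and $L\in[0,1/2]$, there are a class and a distribution with $\inf_{\mathcal F}R_U\le L$ for which some minimizer of (1) has excess at least
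$$
c\left(\sqrt{\frac{L\min(\alpha,n)}n}+\frac{\min(\alpha,n)}n\right).
$$
2. Fix any sequence of attacks and input distributions, indexed by $n$. The supremum of the excess over conditional label distributions, classes and minimizers tends to zero if and only if $\bar\alpha_n/n\to0$.

*Proof.* **Part 1.** We embed the classical construction of Devroye and Lugosi (1995) in an independent set. Let $k=\min\{\lfloor(\alpha-1)/2\rfloor,n\}$, so $k\ge\min(\alpha,n)/4$. Choose independent points $x_0,x_1,x_1',\dots,x_k,x_k'$, and set

$$
q=\max\Big\{\frac Lk,\frac1{16n}\Big\},\qquad\gamma=\frac1{4\sqrt{nq}}\le1.
$$

For $1\le j\le k$, give $x_j$ mass $q(1+\gamma)$ and $x_j'$ mass $q(1-\gamma)$. Put the remaining mass on $x_0$. All labels equal $1$.

Let $\mathcal F$ consist of the classifiers that equal $2$ at exactly one point of each pair and equal $1$ everywhere else. By independence, their adversarial and clean losses agree on the support. The optimal risk is $kq(1-\gamma)\le L$.

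A minimizer of (1) errs on the less frequently observed point of each pair. Break ties by erring on $x_j$. Let $p$ be the probability that $x_j$ is observed no more often than $x_j'$.

Swapping the masses of these two points changes the law of one observation by a squared Hellinger distance of

$$
2q\big(\sqrt{1+\gamma}-\sqrt{1-\gamma}\big)^2\le4q\gamma^2.
$$

It therefore changes the law of the sample by at most $\sqrt{4nq\gamma^2}=1/2$ in total variation. After the swap, the event defining $p$ has probability at least $1-p$. Hence $p\ge1/4$, and the excess is

$$
2kq\gamma p\ge\max\Big\{\frac18\sqrt{\frac{Lk}n},\ \frac k{32n}\Big\}.
$$

**Part 2.** Theorem 2 gives sufficiency. For necessity, fix a Borel set $A$ and put $d_A(x)=\mu\{x'\in A:x\in U(x')\}$.

Give label $1$ to $A$ and label $2$ to its complement. Let $\mathcal F$ consist of all classifiers equal to $1$ outside $A$. Its optimal adversarial risk is $\mu(A^c)$, attained by the constant $1$. The classifier equal to $2$ on $A\setminus\bigcup_{X_i\in A}U(X_i)$ and to $1$ elsewhere minimizes (1). Its excess is

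$$
\int_A(1-d_A(x))^n\,d\mu(x).
$$

If the worst excess tends to zero, it follows that for every fixed $k>0$,

$$
\eta_n:=\sup_A\mu\{x\in A:nd_A(x)\le k\}\to0.
$$

Fix $\varepsilon\in(0,1)$, and take $k=2/\varepsilon$ and $s=\lceil\varepsilon n\rceil$. Let $A_t$ be the set of points that neither attack nor are attacked by any of $X_1,\dots,X_t$.

If $X_1,\dots,X_s$ form an independent set, then $X_t\in A_{t-1}$ for every $t\le s$. A step with $nd_{A_{t-1}}(X_t)>k$ removes mass greater than $k/n$, so there are at most $\varepsilon n/2$ such steps. At each other step, $X_t$ falls in a set of mass at most $\eta_n$ determined by its predecessors. A union bound over these steps and over the subsets of the sample gives

$$
P\{\hat\alpha\ge\varepsilon n\}\le4^n\eta_n^{\varepsilon n/2}\to0.
$$

Hence $\bar\alpha_n/n\to0$. $\blacksquare$

Since $E\hat R_U(\hat f)\le\inf_{\mathcal F}R_U$, part 1 also shows that the order $\sqrt{\alpha/n}$ of the generalization gap is sharp for $3\le\alpha\le n$. When $L=0$, the constructed rule has zero training loss. The term $\alpha/n$ is therefore necessary for the class of all classifiers as well.

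### 2.3 Asymptotic Theory

In this subsection the distribution is fixed, $\mathcal Y=\{1,\dots,K\}$, and $\mathcal F$ contains all Borel classifiers. The attack is the open ball of radius $\delta_n$. A rule is *consistent* if $R(\hat f_n)\to R^*$ in probability. Because the distribution can no longer change with $n$, the exact criterion is weaker than $\bar\alpha_n=o(n)$.

**Theorem 4** (Bayes Consistency). Let $\mu$ be a Borel probability measure on a separable metric space, and let $\delta_n\to0$ be deterministic. The following are equivalent.

1. For every distribution with input marginal $\mu$, every rule minimizing (1) up to $o_P(1)$ is consistent.
2. For every such distribution with noiseless binary labels, every rule minimizing (1) exactly is consistent.
3. For every Borel set $A$ and every $k>0$,
$$
\mu\{x\in A:\ n\mu(A\cap B(x,\delta_n))\le k\}\to0.\tag{13}
$$

*Proof.* Clearly 1 implies 2.

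**2 implies 3.** Label $A$ by $1$ and its complement by $2$. Choose the lexicographically first largest subsample in which oppositely labeled points have disjoint balls. Predict $1$ on the balls of its label-$1$ points, and predict $2$ elsewhere. This minimizes (1), because the points at which any classifier is robust form such a subsample.

The Bayes risk is zero, while this rule has expected risk at least

$$
\int_A\big(1-\mu(A\cap B(x,\delta_n))\big)^n\,d\mu(x).
$$

For $n>k$, this is at least $(1-k/n)^n$ times the left side of (13).

**3 implies 1.** We bound the optimal value, identify the training points at which $\hat f_n$ is robust, and show that their balls cover most test points.

*Step 1: the optimal value.* Let $f^*$ be a Bayes classifier. Choose closed sets $F_y\subseteq\{f^*=y\}$ of total mass at least $1-\varepsilon$. Let $g(x)$ be the label of the nearest $F_y$, with ties broken by order.

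Each point of $F_y$ has positive distance from the other closed sets, so $g=y$ near that point. Hence $\lim_{\delta\downarrow0}R_\delta(g)\le R^*+\varepsilon$. Monotonicity in $\delta$ and the law of large numbers give

$$
\limsup_n\ \min_f\hat R_{\delta_n}(f)\le R^*\quad\text{almost surely}.\tag{14}
$$

This also holds for random budgets tending to zero almost surely.

Let $S$ be the set of training indices at which $\hat f_n$ is robust. Then

$$
|S|/n\ge1-R^*-o_P(1).\tag{15}
$$

*Step 2: the robust training points.* By (13) with $A=\mathcal X$, there are integers $m_n=o(n)$ such that

$$
\int(1-\mu(B(x,\delta_n)))^{m_n}\,d\mu(x)\to0.
$$

Indeed, the integral tends to zero with exponent $\lceil n/j\rceil$ for each fixed $j$, and we can let $j$ grow slowly. Consequently there are deterministic centers $c_1,\dots,c_{m_n}$ whose balls cover all but a set $Q_0$ of mass $o(1)$. Partition their union into Borel cells $Q_j\subseteq B(c_j,\delta_n)$.

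Let $\mathcal H_n$ be the classifiers constant on each of $Q_0,\dots,Q_{m_n}$, so $\log|\mathcal H_n|=o(n)$. Let $\hat h\in\mathcal H_n$ equal $\hat f_n(c_j)$ on $Q_j$ for $j\ge1$, and equal $1$ on $Q_0$. If $i\in S$ and $X_i\notin Q_0$, then $\hat h(X_i)=Y_i$, because the ball around $X_i$ contains the center of its cell.

Let $\tau(x)$ be the set of most probable labels at $x$. For $h\in\mathcal H_n$, define $h^\circ(x)=h(x)$ if $h(x)\in\tau(x)$, and $h^\circ(x)=\min\tau(x)$ otherwise. Every $h^\circ$ is a Bayes classifier.

By Hoeffding's inequality and a union bound, empirical and true probabilities differ by $o_P(1)$, uniformly over $h\in\mathcal H_n$, for the events

$$
\{h(X)=Y\},\qquad\{h^\circ(X)=Y\},\qquad\{h(X)\ne h^\circ(X)\}.
$$

With (15), this gives $R(\hat h)-R^*=o_P(1)$. The conditional excess risk of a label outside $\tau(x)$ is bounded below by a fixed positive function of $x$. Therefore $\mu\{\hat h\ne\hat h^\circ\}=o_P(1)$.

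Put $I=\{i:\hat h^\circ(X_i)=Y_i\}$. We have shown that $|I|/n=1-R^*+o_P(1)$ and $|S\setminus I|=o_P(n)$. By (15),

$$
|I\setminus S|=|I|-|S|+|S\setminus I|=o_P(n).\tag{16}
$$

*Step 3: the test points.* Fix one of the finitely many level sets $A$ of $\tau$. Let

$$
W=\{x\in A:\text{ no }i\in I\cap S\text{ has }X_i\in A\cap B(x,\delta_n)\}.
$$

At each point $x\in A\setminus W$, there is an index $i$ with $\hat f_n(x)=Y_i\in\tau(X_i)=\tau(x)$. It therefore suffices to prove $\mu(W)=o_P(1)$.

Fix $\varepsilon\in(0,1)$ and let $k=16K\log(1/\varepsilon)$. There is $\gamma>0$ such that, for all large $n$ and all Borel $N$ with $\mu(N)<\gamma$,

$$
\mu\{x\in A:\ n\mu((A\setminus N)\cap B(x,\delta_n))\le k\}\le\varepsilon.\tag{17}
$$

Otherwise there would be violating sets $N_j$, along an increasing sequence of sample sizes, with $\mu(N_j)<\varepsilon2^{-j-1}$. Then $A\setminus\bigcup_{j\ge1}N_j$ would violate (13).

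Draw $s=\lceil\gamma n/k\rceil$ fresh independent points $\xi_1,\dots,\xi_s$ from $\mu$, and put

$$
N_t=A\cap\bigcup_{j\le t}B(\xi_j,\delta_n).
$$

Condition on a training sample with $\mu(W)\ge2\varepsilon$. If $\mu(N_{t-1})<\gamma$, then (17) shows that, with conditional probability at least $\varepsilon$, the point $\xi_t$ lies in $W$ and adds mass greater than $k/n$. If $\mu(N_{t-1})\ge\gamma$, it still lies in $W$ with probability at least $\varepsilon$.

Thus, with probability at least $\varepsilon^s$, all the $\xi_t$ lie in $W$ and $\mu(N_s)\ge\gamma$. In that case $N_s$ contains no $X_i$ with $i\in I\cap S$. If also $|I\setminus S|\le\gamma n/(2K)$, the following event occurs:

$$
\mathcal E=\Big\{\mu(N_s)\ge\gamma,\quad\min_{h\in\mathcal H_n}\#\{i:X_i\in N_s,\ Y_i=h^\circ(X_i)\}\le\frac{\gamma n}{2K}\Big\}.
$$

Now condition instead on the $\xi_t$. When $\mu(N_s)\ge\gamma$, each count in $\mathcal E$ is binomial with mean at least $\gamma n/K$. Chernoff's bound gives $P(\mathcal E)\le|\mathcal H_n|e^{-\gamma n/(8K)}$. Hence

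$$
P\Big\{\mu(W)\ge2\varepsilon,\ |I\setminus S|\le\frac{\gamma n}{2K}\Big\}\le\varepsilon^{-s}P(\mathcal E)\le\varepsilon^{-1}|\mathcal H_n|e^{-\gamma n/(16K)}\to0.
$$

Together with (16), this completes the proof. $\blacksquare$

Steps 2 and 3 use minimality only through (15). They apply to any model class and optimizer that reach adversarial training loss at most $R^*+o_P(1)$.

The budget can also be selected without knowing $\mu$.

**Corollary 5** (Universal Consistency). Let $\hat\alpha(\delta)$ be the independence number of the training inputs at radius $\delta$. Let $\hat\jmath$ be the largest integer $j\le n$ with $\hat\alpha(1/j)\le n/j$. Let $\hat f_n$ minimize (1) at radius $1/\hat\jmath$. Then $R(\hat f_n)\to R^*$ almost surely, for every distribution on every separable metric space.

*Proof.* Fix $j$. Finitely many open balls of radius $1/(2j)$ cover all but $1/(2j)$ of the mass. Each contains at most one member of a family independent at radius $1/j$. Thus $\hat\alpha(1/j)\le n/j$ eventually, and $\hat\jmath\to\infty$ almost surely.

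Apply (7) with $t=3\log n$ to each $j\le n$. The labeled sample has independence number at most $K\hat\alpha(1/j)$. By the Borel–Cantelli lemma, eventually

$$
R(\hat f_n)\le\hat R_{1/\hat\jmath}(\hat f_n)+C\sqrt{K/\hat\jmath+3(\log n)/n}.
$$

Now use (14). $\blacksquare$

### 2.4 Comparison with Partition and Compression Bounds

Suppose the sample space splits into $\kappa$ cells, within each of which all points attack one another. The argument of Xu and Mannor (2012) then bounds the gap in (7) by a multiple of $\sqrt{(\kappa+t)/n}$. Kawaguchi et al. (2022) replace $\kappa$ by the number of occupied cells, at the cost of a logarithm of $\kappa$. For partitions, that logarithm can be avoided through the discrete distribution bounds of Cohen et al. (2020).

An independent set meets each cell at most once, so Theorem 1 recovers these rates up to constants. It also applies when no finite partition exists (Section 3.2). Theorem 2 adds the scaling with $L$ and removes the dependence on the number of labels.

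For symmetric attacks, a maximal independent subset of the robust training points can serve as a compression set, as with the nets of Gottlieb et al. (2014). This leads to a rate $\sqrt{\alpha\log n/n}$, and general agnostic compression bounds cannot dispense with the logarithm (Hanneke and Kontorovich, 2019). For asymmetric attacks, that subset need not cover the remaining robust points. Lemma 1 handles both difficulties.

Some ingredients are borrowed. Pairing training points with nearby test points goes back to Xu et al. (2009). Removing neighborhoods one at a time is familiar from Kleitman and Winston (1982), and degree estimates like (2) are standard for feedback graphs (Alon et al., 2017). The new step is the recursion between $M(\lambda)$ and $M(2\lambda)$.

Kontorovich and Weiss (2015) proved consistency of a related margin-regularized nearest neighbor rule in doubling spaces. Ordinary nearest neighbor rules can fail in general separable spaces (Cérou and Guyader, 2006). Hanneke et al. (2021) and Györfi and Weiss (2021) designed prototype rules that succeed there, and Corollary 5 gives adversarial training the same guarantee. That corollary could also be reached through partitions. Theorem 4 goes further, since it covers budgets at which the partition bounds do not vanish (Section 3.3).

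## 3 Examples

### 3.1 Euclidean Space

**Proposition 6.** Equip $\mathbb R^d$ with any norm and let $\delta_n\to0$. If $n\delta_n^d\to\infty$, then (13) holds for every $\mu$. If $\mu$ has a nonzero absolutely continuous part, this condition is also necessary.

*Proof.* Take a cube of mass at least $1-\varepsilon$, and split it into $O(\delta_n^{-d})$ cells of diameter less than $\delta_n$. A cell $Q$ meeting the set in (13) satisfies $\mu(A\cap Q)\le k/n$. That set therefore has mass at most $\varepsilon+O(k/(n\delta_n^d))$.

Conversely, choose $A$ of positive mass on which $\mu$ has a bounded density. Then $n\mu(A\cap B(x,\delta_n))=O(n\delta_n^d)$ uniformly in $x$. So (13) fails if $n\delta_n^d$ is bounded along a subsequence. $\blacksquare$

No regularity of the conditional label probabilities or of the decision boundary is required.

### 3.2 Attacks without a Finite Partition

Let $\mathcal X=[0,1]$ and $U(x)=[x,x+\delta]\cap\mathcal X$, so that a feature can only be increased. No two distinct points attack each other in both directions. Nevertheless $\alpha\le1+1/\delta$.

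For a symmetric example, let $\mathcal X$ be a union of $m$ closed unit balls in an infinite-dimensional separable Hilbert space, and take $\sqrt2<\delta<2$. If $k$ points of one ball are independent, then

$$
\binom k2\delta^2\le\sum_{i<j}\|x_i-x_j\|^2\le k^2.
$$

Hence $\alpha\le m\delta^2/(\delta^2-2)$, and Theorem 2 gives a dimension-free rate.

There is no finite partition into cells of diameter at most $\delta$. By the Lusternik–Schnirelmann theorem, whenever $\kappa$ closed sets cover the unit sphere of $\mathbb R^\kappa$, one of them contains an antipodal pair.

### 3.3 A Compact Space Separating the Criteria

Condition (13) cannot be replaced by the familiar requirement that each ball contain many observations. Nor can it be replaced by $\bar\alpha_n=o(n)$.

**Proposition 7.** There are compact metric probability spaces and budgets $\delta_n\to0$ with each of the following behaviors.

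1. $\inf_xn\mu(B(x,\delta_n))\to\infty$, but (13) fails.
2. Condition (13) holds, but $\limsup_n\bar\alpha_n/n\ge2/3$.

*Proof.* Let $\mathcal X=\prod_{k\ge1}\{0,\dots,M_k\}$. If $x$ and $x'$ first differ in coordinate $k$, let their distance be $4^{-k}$ when one of $x_k,x_k'$ is zero, and $2\cdot4^{-k}$ otherwise. This metric induces the product topology.

Under $\mu$, the coordinates are independent. Coordinate $k$ is zero with probability $w_k\in(0,1)$ and is otherwise uniform on $\{1,\dots,M_k\}$.

Let $\pi_k$ be the smallest mass of a cylinder fixing the first $k-1$ coordinates. Recursively choose $n_k>n_{k-1}$ with $n_k\pi_kw_k\ge k$, and then set $M_k=n_k^2$. For $n_k\le n<n_{k+1}$, put $\delta_n=2\cdot4^{-k}$.

Let $Q_k(x)$ be the cylinder fixing the first $k-1$ coordinates of $x$. The ball $B(x,\delta_n)$ contains $\{x'\in Q_k(x):x_k'=0\}$. Hence $n\mu(B(x,\delta_n))\ge k$.

For part 1, take $w_k=2^{-k-1}$, and let $A$ be the set of points with no zero coordinate. Then $\mu(A)\ge1/2$. For $x\in A$, all points of $A\cap B(x,\delta_{n_k})$ share the $k$th coordinate of $x$. This set has mass at most $1/n_k^2$, so (13) fails.

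For part 2, take $w_k=1/3$. For any Borel $A$, martingale convergence gives $\mu(A\mid Q_k(x))\to1$ for almost every $x\in A$. For such $x$, eventually

$$
n\mu(A\cap B(x,\delta_n))\ge n\mu(Q_k(x))/6\ge k/2.
$$

This proves (13). At sample size $n_k$, the points whose $k$th coordinate is nonzero and unique in the sample form an independent set. Their expected number is at least $\frac23(n_k-1)$. $\blacksquare$

## 4 Conclusions and Discussion

The independence number of the attack determines how much regularization adversarial training provides by itself. It gives the exact worst-case rate over model classes, and its sample version determines, for each sequence of input distributions, whether the worst-case excess vanishes. For a fixed distribution and vanishing budgets, (13) characterizes Bayes consistency. In particular, any budget sequence that works for all noiseless labelings works under arbitrary label noise.

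The results have three limitations. First, the lower bound on the square-root term uses a specially chosen class. We have not determined the exact rate for the single class of all classifiers when the attack sets overlap heavily. Second, the bounds concern the exact adversarial training loss, or a certified upper bound on it, and do not apply to the value reported by a heuristic attack. Third, $\alpha$ is exponential in the dimension for small balls. Theorem 3 shows that this cost is unavoidable without assumptions on the data, the model, or the choice among minimizers.
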